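# Polynomial First-Order Filters for Combined Query Answering in $\mathcal{EL}$ with Nominals and Regular Role Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A combined approach materialises a finite approximation of the universal model of a knowledge base, evaluates a conjunctive query over it, and discards the unsound matches. Stefanoni, Motik, and Horrocks gave such an approach for $\mathcal{ELHO}^r_\bot$, in which matches are discarded by a procedure outside the query. The later algorithms for transitive roles and regular role inclusions are also procedural. We show that a first-order formula of polynomial size can do this work for $\mathcal{EL}$ with nominals, ranges, self restrictions, and regular role inclusions, that is, for OWL 2 EL without datatypes, keys, and the universal role. The materialisation takes polynomial time and is independent of the query. The formula depends only on the query and on one number, the total length $\ell$ of the role chain axioms. It cannot depend on the query alone unless P = PSPACE, and for each fixed $\ell$ it can be made positive existential. We also classify the fragments obtained by fixing the shape of the role inclusions while allowing self restrictions: query answering is NP-complete if the shape meets a simple syntactic condition, and PSPACE-complete otherwise.

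## 1 Introduction

Conjunctive queries (CQs) are the standard means of accessing data enriched with a description logic (DL) ontology. For the $\mathcal{EL}$ family (Baader, Brandt, and Lutz 2005), on which OWL 2 EL is based, CQ answering is P-hard in data complexity, so it cannot be reduced to evaluating a first-order query over the raw data. *Combined approaches* therefore first extend the data, independently of the query. Evaluating a CQ over the extension yields all certain answers and possibly some spurious ones, which a *filter* then removes. The relevant earlier work falls into three groups.

In the first group, the whole task is expressed as a first-order query and can be handed to a relational database. Lutz, Toman, and Wolter (2009) achieve this for $\mathcal{EL}$ with role hierarchies and ranges. Their filter has polynomial size and depends only on the query and the role hierarchy. Polynomial combined rewritings that depend on the ontology also exist for linear existential rules and, under restrictions on the schema, for guarded ones (Gottlob, Manna, and Pieris 2023). These formalisms provide neither role chains nor the equality reasoning that nominals require.

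In the second group, the filter is a recursive computation. Stefanoni, Motik, and Horrocks (2013) prove that the certain answers over an $\mathcal{ELHO}^r_\bot$ knowledge base are given by the matches over a datalog program that pass a polynomial test. Since nominals make the test recursive, they run it after query evaluation. Stefanoni and Motik (2015) add transitive roles, reflexive roles, and self restrictions, and obtain an NP bound using a nondeterministic procedure. Feier et al. (2015) and Carral, Dragoste, and Krötzsch (2018) extend the method to Horn DLs with inverse roles but without role chains.

The third group handles role chains by automata-based decision procedures. CQ answering is undecidable for arbitrary role inclusions and decidable for regular ones (Krötzsch, Rudolph, and Hitzler 2007). Stefanoni et al. (2014) show that the regular case is PSPACE-complete, using pushdown automata with a bounded stack.

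We obtain the guarantees of the first group for regular role inclusions, in the presence of nominals, ranges, and self restrictions. Let $\ell$ be the total length of the role chain axioms.

- We give a query-independent datalog program and a first-order filter, both of polynomial size. The filter is computed from the query and the number $\ell$ alone (Theorem 1). To our knowledge, this is the first polynomial combined first-order rewriting for an $\mathcal{EL}$ logic with role chains.
- For each fixed $\ell$, the filter can be made positive existential (Theorem 2). For $\mathcal{ELHO}^r_\bot$, the test of Stefanoni, Motik, and Horrocks can thus be replaced by such a formula that depends only on the query.
- For *tame* role inclusions of bounded depth, which go beyond transitivity, CQ answering is NP-complete (Theorem 3). For every shape of role inclusions that is not tame, it is PSPACE-complete when self restrictions are allowed (Theorem 4).

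The main difficulty is that several query atoms may have to follow one common path through the anonymous part of the universal model. The length of this path grows with the ontology, which the filter does not know. The number of atoms grows with the query, which the materialisation does not know. We divide the work: the program tabulates common paths for as many atoms as a polynomial budget permits. If the query has more atoms, then the number of existential axioms is at most exponential in a polynomial of $\ell$ and the query size, and repeated squaring finds the path.

Several ingredients are borrowed. The core of our program comes from Krötzsch, Rudolph, and Hitzler (2008), as extended by Stefanoni and Motik (2015). Regular expressions for roles go back to Horrocks and Sattler (2004), and bounded stacks to Stefanoni et al. (2014). Our certificates adapt the skeletons of the latter paper and of Stefanoni and Motik. The squaring formula is that of Savitch (1970) and Stockmeyer and Meyer (1973), and guessing a witness inside a query follows Gottlob and Schwentick (2012).

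Our results are theoretical, and we report no implementation. All proofs are given in the appendix.

## 2 Preliminaries

**Logic Programming.** A *datalog program* is a finite set of safe, function-free Horn clauses. It may use the predicate $\approx$, which is axiomatised as a congruence. A conjunction in a head abbreviates several clauses. The *materialisation* of a program is its minimal Herbrand model with equal constants identified. We view it as a finite first-order structure in which unused predicates are empty. A formula is *positive existential* if it is built from atoms and equalities using $\wedge$, $\vee$, and $\exists$.

**Description Logic.** A *knowledge base* (KB) $\mathcal K=\langle\mathcal T,\mathcal A\rangle$ consists of a finite set $\mathcal T$ of axioms from Table 1 and a finite set $\mathcal A$ of concept and role facts. Here $A$ and $A_i$ are atomic concepts or $\top$, and $B$ may also be $\bot$. We use the standard first-order semantics and assume that $\mathcal K$ mentions an individual. Axioms $\{a\}\sqsubseteq A$ are written as facts, and reflexivity is type 6 with $A=\top$.

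| Type | Axiom | Clauses |
|---|---|---|
| 1 | $A_1\sqcap A_2\sqsubseteq B$ | $A_1(x)\wedge A_2(x)\to B(x)$ |
| 2 | $A\sqsubseteq\{a\}$ | $A(x)\to x\approx a$ |
| 3 | $\exists R.A\sqsubseteq B$ | $R(x,y)\wedge A(y)\to B(x)$ |
| 4 | $\mathsf{range}(R,A)$ | $R(x,y)\to A(y)$ |
| 5 | $A_1\sqsubseteq\exists R.A$ | $A_1(x)\to E_R(x,o_{R,A})\wedge A(o_{R,A})$ |
| 6 | $A\sqsubseteq\exists R.\mathsf{Self}$ | $A(x)\to\mathsf{Self}_R(x)$ |
| 7 | $\exists R.\mathsf{Self}\sqsubseteq A$ | $\mathsf{Self}_R(x)\to A(x)$ |
| 8 | $S\sqsubseteq R$ | $S(x,y)\to R(x,y)$; $\;E_S(x,y)\to E_R(x,y)$; $\;\mathsf{Self}_S(x)\to\mathsf{Self}_R(x)$ |
| 9 | $S_1\cdots S_p\sqsubseteq R$, $p\ge2$ | $\bigwedge_i S_i(x_{i-1},x_i)\to R(x_0,x_p)$; $\;\bigwedge_i\mathsf{Self}_{S_i}(x)\to\mathsf{Self}_R(x)$ |

*Table 1: Axioms and the clauses used in Section 3. The symbols $o_{R,A}$, $E_R$, and $\mathsf{Self}_R$ are fresh.*

The axioms of types 8 and 9 form the *RBox*. Those of type 9 are *chain axioms*, and the roles occurring in them are *chain roles*. Let $\sqsubseteq^*$ be the reflexive and transitive closure of the axioms of type 8. A role $R$ is *simple* if no chain axiom has a right-hand side $H$ with $H\sqsubseteq^*R$. A range $A$ is *imposed* on $R$ if $\mathsf{range}(R',A)\in\mathcal T$ for some $R'$ with $R\sqsubseteq^*R'$. Every KB must meet the three usual restrictions.

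1. The role in an axiom of type 7 is simple.
2. For each axiom $S_1\cdots S_p\sqsubseteq R$, every range imposed on $R$ is imposed on $S_p$.
3. The RBox is *regular*. That is, each chain axiom has one of the four *forms*
$$PP\sqsubseteq P,\qquad w\sqsubseteq P,\qquad wP\sqsubseteq P,\qquad Pw\sqsubseteq P,$$
where $w$ is a word of roles other than $P$. Moreover, roles have *ranks* $\rho(R)\in\mathbb N$ such that $\rho(S)\le\rho(R)$ for each axiom $S\sqsubseteq R$, and $\rho(S)<\rho(P)$ for each $S$ in such a word $w$.

The *depth* of the RBox is the least possible maximal rank. These KBs are a normal form for OWL 2 EL with regular role inclusions and without datatypes, keys, and the universal role.

The *chain size* $\ell$ of $\mathcal K$ is the number of role occurrences in its chain axioms, and $n$ is the number of its axioms of type 5. Every $\mathcal{ELHO}^r_\bot$ KB has $\ell=0$.

**Conjunctive Queries.** A CQ is a formula $q=\exists\vec y.\psi(\vec x,\vec y)$, where $\psi$ is a conjunction of concept and role atoms over the signature of $\mathcal K$. A *match* of $q$ in a structure maps the terms of $q$ to elements, respects individuals, and makes $\psi$ true. A *candidate answer* $\pi$ maps $\vec x$ to individuals of $\mathcal K$. It is a *certain answer* if $\mathcal K\models\pi(q)$.

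## 3 Datalog Rewriting of Knowledge Bases

Throughout this section, $\mathcal K$ is a fixed KB. We build a program $D(\mathcal K)$ in three stages and write $J$ for its materialisation. The later stages derive facts only about new predicates.

**Definition 1.** The *core* of $D(\mathcal K)$ consists of $\mathcal A$, the clauses from Table 1, the facts $\mathsf{Ind}(a)$ and $\top(a)$ for each individual $a$ of $\mathcal K$, and the following clauses for each role $R$ of $\mathcal K$:
$$E_R(x,y)\to R(x,y)\wedge E(x,y)\wedge\top(y),$$
$$\mathsf{Self}_R(x)\to R(x,x),\qquad \mathsf{Ind}(x)\wedge R(x,x)\to\mathsf{Self}_R(x).$$

An element of $J$ is *named* if it satisfies $\mathsf{Ind}$, and *auxiliary* if it satisfies $\top$ but not $\mathsf{Ind}$. We unravel $J$ into a structure $U$. Its elements are the sequences $d=u_0\cdots u_p$, $p\geq0$, in which $u_0$ is named, all later entries are auxiliary, and $E(u_{i-1},u_i)\in J$ for each $i\geq1$. Put $\delta(d)=u_p$, and identify sequences of length one with named elements. A concept holds at $d$ iff it holds at $\delta(d)$ in $J$. We call $R(d,e)$ a *basic edge* in three cases:

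- a *tree edge*, if $e=du$ and $E_R(\delta(d),u)\in J$;
- a *loop*, if $e=d$ and $\mathsf{Self}_R(\delta(d))\in J$;
- a *back edge*, if $e$ is named and $R(\delta(d),e)\in J$.

The role facts of $U$ are obtained by closing the basic edges under the RBox.

**Lemma 1.** *$\mathcal K$ is satisfiable iff $J\not\models\exists y.\bot(y)$. In that case the following hold.*

1. *$U$ is a model of $\mathcal K$ that maps homomorphically into every model of $\mathcal K$. Hence $\mathcal K\models\pi(q)$ iff $q$ has a match in $U$ extending $\pi$.*
2. *$\delta$ is a homomorphism from $U$ to $J$. Its image contains each element that occurs in a concept or role fact of $J$.*
3. *If $R(\delta(d),v)\in J$, then $R(d,e)\in U$ for some $e$ with $\delta(e)=v$.*

**Example 1.** Let $\mathcal A=\{A(a)\}$, and let $\mathcal T$ contain
$$A\sqsubseteq\exists P.A_1,\quad A\sqsubseteq\exists Q.A_2,\quad A_1\sqsubseteq\exists S.C,\quad A_2\sqsubseteq\exists S.C,$$
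together with $S\sqsubseteq P$, $S\sqsubseteq Q$, $PP\sqsubseteq P$, and $QQ\sqsubseteq Q$. Then $J$ contains $P(a,o_{S,C})$ and $Q(a,o_{S,C})$. In $U$ there are two copies of $o_{S,C}$. One is reached from $a$ only by $P$, and the other only by $Q$. ◇

We next describe the role facts of $U$ by regular expressions. We may assume that no two distinct chain roles are $\sqsubseteq^*$-equivalent, by replacing equivalent roles in the chain axioms with a representative. We keep the original value of $\ell$. Let $S\prec P$ mean that $\rho(S)<\rho(P)$, or that $S\sqsubseteq^*P$ and $S\ne P$. This is a strict partial order on the chain roles.

An *expression* $X$ is a chain role (a *letter*), a finite and possibly empty union, a concatenation $Y\cdot Z$, or an *iteration* $Y^+$. Its language is $L(X)$. We define an expression $X_P$ for each chain role $P$ by recursion along $\prec$. For $w=S_1\cdots S_p$, let $X_w$ be the concatenation of $X_{S_1},\dots,X_{S_p}$. With $S$ ranging over chain roles and the other subscripts over chain axioms of the indicated form, put
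$$M_P=P\cup\bigcup_{S\sqsubseteq^*P,\ S\ne P}X_S\cup\bigcup_{w\sqsubseteq P}X_w,\qquad F_P=\Big(\bigcup_{wP\sqsubseteq P}X_w\Big)^+,\qquad G_P=\Big(\bigcup_{Pw\sqsubseteq P}X_w\Big)^+,$$
$$N_P=M_P\cup F_P\cdot M_P,\qquad N'_P=N_P\cup N_P\cdot G_P.$$
Let $X_P=(N'_P)^+$ if $PP\sqsubseteq P\in\mathcal T$, and $X_P=N'_P$ otherwise. We store subexpressions once, in a directed acyclic graph. They form a set $\mathcal X$ with at most $12\ell$ members: eleven per chain role, and at most $\ell$ further concatenations.

A *walk* is a sequence of role facts $R_1(d_0,d_1),\dots,R_p(d_{p-1},d_p)$, and its *label* is $R_1\cdots R_p$. A walk in $U$ is *basic* if it consists of basic edges.

**Lemma 2.**

1. *In any structure satisfying the RBox, a walk from $d$ to $e$ with label in $L(X_P)$ implies $P(d,e)$.*
2. *$R(d,e)\in U$ iff $R(d,e)$ is a basic edge, or some basic walk from $d$ to $e$ has its label in $L(X_P)$ for a chain role $P\sqsubseteq^*R$. If $R$ is a chain role, this holds iff some basic walk from $d$ to $e$ has its label in $L(X_R)$.*

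We process expressions on a stack. Let $\Gamma=\mathcal X\cup\{\diamond,\#,\square\}$ and $h=12\ell+3$, so $|\Gamma|\le h$. A *stack* is a word over $\Gamma\setminus\{\square\}$ of length at most $h$, with its top on the left. The symbol $\diamond$ will stand for a single edge, $\#$ for an idle atom, and $\square$ for padding. A top symbol $X\in\mathcal X$ permits two kinds of *moves*.

- A *silent* move replaces a union by one of its members, $Y\cdot Z$ by the two symbols $YZ$, or $Y^+$ by either $Y$ or the two symbols $Y\,Y^+$.
- A *reading* move reads any word of $L(X)$ and *pops* $X$. If $X$ is an iteration, it may instead *keep* $X$.

A *run* is a sequence of moves. It is *elementary* if all its reading moves pop letters.

**Lemma 3.**

1. *A run from $X\in\mathcal X$ to the empty stack $\varepsilon$ reads a word of $L(X)$.*
2. *Each word of $L(X)$ is read by an elementary run from $X$ to $\varepsilon$.*
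3. *For each elementary run, some run of at most $3h$ moves has the same first stack, last stack, and word.*

**Definition 2.** The second stage of $D(\mathcal K)$ has the symbols of $\Gamma$ as fresh constants and contains the following.

- The facts $\mathsf{Sym}(X)$ for each $X\in\Gamma\setminus\{\square\}$, and $\mathsf{Iter}(X)$ for each iteration $X$.
- The clause $E(x,y)\to\mathsf{Down}(\diamond,x,y)$, and the clause $\mathsf{Start}_S(x)\to\mathsf{Start}_R(x)$ for each axiom $S\sqsubseteq R$.
- For each chain role $P$, the fact $\mathsf{Start}_P(X_P)$ and the clauses
$$E_P(x,y)\to\mathsf{Down}(P,x,y),\quad P(x,y)\to\mathsf{Walk}(P,x,y),\quad\mathsf{Self}_P(x)\to\mathsf{Loop}(P,x).$$
- For each silent move from $X$ to $Y$, the fact $\mathsf{Silent}(X,Y,\square)$ and the clauses
$$\mathsf{Walk}(Y,x,y)\to\mathsf{Walk}(X,x,y),\quad\mathsf{Loop}(Y,x)\to\mathsf{Loop}(X,x).$$
- For each silent move from $X$ to $YZ$, the fact $\mathsf{Silent}(X,Y,Z)$ and the clauses
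$$\mathsf{Walk}(Y,x,y)\wedge\mathsf{Walk}(Z,y,z)\to\mathsf{Walk}(X,x,z),\quad\mathsf{Loop}(Y,x)\wedge\mathsf{Loop}(Z,x)\to\mathsf{Loop}(X,x).$$

Thus $\mathsf{Walk}(X,u,v)$ holds iff some walk in $J$ from $u$ to $v$ has its label in $L(X)$. Similarly, $\mathsf{Loop}(X,u)$ holds iff some word of $L(X)$ uses only letters $P$ with $\mathsf{Self}_P(u)$. The next definition lets several stacks travel along one path.

**Definition 3.** For $k\ge1$, a *$k$-state* $(u;\gamma_1,\dots,\gamma_k)$ consists of an element $u$ with $\top(u)\in J$ and $k$ stacks. There are two kinds of *steps*.

- In a *local step*, $u$ is unchanged and one stack makes a move. A reading move on $X$ requires $\mathsf{Loop}(X,u)$.
- In a *descent*, $u$ is replaced by some $v$ with $E(u,v)$. Stacks equal to $\#$ are unchanged. Every other stack must have a top $X$ with $\mathsf{Down}(X,u,v)$, and this top is removed.

*Reachability* between states is the reflexive and transitive closure of the step relation.

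By padding with $\square$, we identify a tuple of $k$ stacks with a word $\sigma\in\Gamma^{kh}$.

**Definition 4.** A number $k\ge1$ is *tabulated* if $h^{2kh}\le n$. The third stage of $D(\mathcal K)$ has a fresh constant $\ulcorner\sigma\urcorner$ for each nonempty word $\sigma$ over $\Gamma$ of length at most $kh$ for some tabulated $k$. With $\ulcorner\varepsilon\urcorner=\square$, it contains all facts $\mathsf{Cons}(X,\ulcorner\sigma\urcorner,\ulcorner X\sigma\urcorner)$ over these constants. For each tabulated $k$ and each tuple $\sigma$ of $k$ stacks, it contains
$$E(x,y)\to\mathsf{Jump}(y,\ulcorner\sigma\urcorner,y,\ulcorner\sigma\urcorner).$$
For each way in which a step can change such a $\sigma$ to $\sigma'$, it also contains
$$\mathsf{Jump}(x,z,y,\ulcorner\sigma\urcorner)\wedge\chi(y,y')\to\mathsf{Jump}(x,z,y',\ulcorner\sigma'\urcorner).$$
Here $\chi$ lists the $\mathsf{Loop}$, $E$, and $\mathsf{Down}$ atoms that Definition 3 requires, and $y'$ is $y$ for a local step.

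A *jump* leads from $(u;\sigma)$ to $(v;\sigma')$ if $\mathsf{Jump}(u,\ulcorner\sigma\urcorner,v,\ulcorner\sigma'\urcorner)\in J$. For $k$-states, this is the case iff $k$ is tabulated, $u$ is the target of an $E$-fact, and $(v;\sigma')$ is reachable from $(u;\sigma)$.

**Proposition 1.** *$D(\mathcal K)$ has size $O(|\mathcal K|+\ell^2)$, and both $D(\mathcal K)$ and $J$ can be computed in polynomial time. The relation $\mathsf{Jump}$ has at most $2n^3$ tuples, whatever the size of $\mathcal A$.*

The purpose of the third stage is the following bound, in which $n$ does not occur.

**Lemma 4.** *If one $k$-state is reachable from another, then it can be reached by at most $h^{3kh}$ steps and jumps.*

## 4 Answering Conjunctive Queries

Now let $\mathcal K$ be satisfiable, and let $q=\exists\vec y.\psi(\vec x,\vec y)$ have $m$ terms and $k$ binary atoms. If $k=0$, Lemma 1 shows that no filter is needed, so we assume $k\ge1$.

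**Example 2.** For the KB of Example 1, the query $\exists y.P(x,y)\wedge Q(x,y)$ has a match in $J$ with $x\mapsto a$ and $y\mapsto o_{S,C}$. The match is spurious. In $U$, both atoms would have to leave $a$ along the same tree edge, and no such edge carries both $P$ and $Q$. ◇

An atom may travel through the data before it enters the tree that contains its target. We describe this part of its journey by *hops*. A hop changes a pair $(u,\gamma)$ to $(u,\gamma')$ by a silent move, or to $(v,\gamma')$ by a reading move on a top symbol $X$ with $\mathsf{Walk}(X,u,v)\in J$.

**Definition 5.** A *certificate* for a match $\tau$ of $q$ in $J$ consists of

- a forest on the nodes $1,\dots,2m$, in which parents are smaller than their children;
- an element $z_j$ with $\top(z_j)\in J$ for each node $j$;
- a node $\nu(t)$ with $z_{\nu(t)}=\tau(t)$ for each term $t$; and
- for each binary atom $\alpha$, a stack $\gamma_{\alpha,j}$ for each node $j$, and a possibly empty downward path in the forest, called the *route* of $\alpha$.

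Atom $\alpha$ *crosses* the nodes of its route other than the first. Two conditions must hold.

**(C1)** For each node $j$ with parent $i$, the $k$-state $(z_j;(\beta'_\alpha)_\alpha)$ is reachable from $(z_i;(\beta_\alpha)_\alpha)$. Here $(\beta_\alpha,\beta'_\alpha)$ is $(\gamma_{\alpha,i},\gamma_{\alpha,j})$ if $\alpha$ crosses $j$, and $(\#,\#)$ otherwise.

**(C2)** Each atom $\alpha=R(s,t)$ satisfies (a), (b), or (c).

- (a) $\tau(t)$ is named.
- (b) $\nu(s)=\nu(t)$ and $\mathsf{Self}_R(\tau(t))\in J$.
- (c) The route of $\alpha$ leads from a node $i$ to $\nu(t)$, we have $\gamma_{\alpha,\nu(t)}=\varepsilon$, and one of the following holds:
  - (c1) $i=\nu(s)$, $\gamma_{\alpha,i}=\diamond$, and $E_R(\tau(s),\tau(t))\in J$;
  - (c2) $i=\nu(s)$, and $\gamma_{\alpha,i}$ is a symbol $X$ with $\mathsf{Start}_R(X)\in J$;
  - (c3) $z_i$ is named, and at most $3h$ hops lead from $(\tau(s),X)$ to $(z_i,\gamma_{\alpha,i})$ for some $X$ with $\mathsf{Start}_R(X)\in J$.

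The forest records which terms are mapped below which others in $U$. Condition (C2) says how each atom reaches its target, and (C1) makes the atoms that cross a node agree on one path to it. In Example 2, it is (C1) that fails. The bound in (c3) comes from Lemma 3 and is independent of the data.

**Lemma 5.** *$\mathcal K\models\pi(q)$ iff some match of $q$ in $J$ extends $\pi$ and has a certificate.*

It remains to express certificates in first-order logic. We represent a $k$-state by $1+kh$ variables. A positive existential formula $\mathsf{Step}_k(\vec s,\vec s\,')$ says that two $k$-states are equal or are related by one step or jump. Put $\Theta_0=\mathsf{Step}_k$ and
$$\Theta_{i+1}(\vec s,\vec s\,')=\exists\vec t\ \forall\vec u,\vec v.\ \big[(\vec u=\vec s\wedge\vec v=\vec t\,)\vee(\vec u=\vec t\wedge\vec v=\vec s\,')\big]\to\Theta_i(\vec u,\vec v).$$
Then $\Theta_i$ expresses distance at most $2^i$. By Lemma 4, the formula $\mathsf{Reach}_k=\Theta_{\lceil3kh\log_2h\rceil}$ defines reachability for every KB of chain size $\ell$. The filter $\varphi_{q,\ell}$ guesses a certificate with existential quantifiers and checks (C1) using $\mathsf{Reach}_k$. This yields our main result.

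**Theorem 1.** *From a CQ $q=\exists\vec y.\psi(\vec x,\vec y)$ and a number $\ell$, one can compute, in time polynomial in $|q|$ and $\ell$, a first-order formula $\varphi_{q,\ell}(\vec x,\vec y)$ with the following property. For every satisfiable KB $\mathcal K$ of chain size $\ell$ and every candidate answer $\pi$,*
$$\mathcal K\models\pi(q)\quad\text{iff}\quad J\models\pi\big(\exists\vec y.\ \psi\wedge\varphi_{q,\ell}\big),$$
*where $J$ is the materialisation of $D(\mathcal K)$.*

Unsatisfiable KBs are covered by adding the disjunct $\exists y.\bot(y)$. The resulting algorithm uses polynomial space, and polynomial time if $q$ and $\ell$ are fixed.

Two features of the theorem are necessary under standard assumptions. Stefanoni et al. (2014) prove that CQ answering is PSPACE-hard even if the query is fixed and only the regular RBox varies. A fixed first-order formula can be evaluated in polynomial time. Hence no polynomial-time materialisation admits a first-order filter depending on $q$ alone, unless P = PSPACE. Likewise, polynomial-time computable filters with boundedly many quantifier alternations would place PSPACE in the polynomial hierarchy.

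## 5 Existential Filters

We now ask when universal quantifiers can be avoided. A formula is a *filter for $q$* over a class of KBs if it has the property in Theorem 1 for all satisfiable KBs of that class. Positive existential filters computable in polynomial time place CQ answering in NP.

**Theorem 2.** *Fix $\ell$. From a CQ $q$ alone, one can compute in polynomial time a positive existential filter for $q$ over all KBs of chain size $\ell$.*

The constant factor grows very rapidly with $\ell$. For $\ell=0$, however, a single descent can take the place of $\mathsf{Reach}_k$. This case includes $\mathcal{ELHO}^r_\bot$, for which $D(\mathcal K)$ has linear size.

When $\ell$ is unbounded, the answer depends on how recursion is used.

**Definition 6.** A role $S$ is *flat* if each chain axiom with a right-hand side $H\sqsubseteq^*S$ is of the form $HH\sqsubseteq H$. A regular RBox is *tame* if

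- $P$ is flat for each axiom $PP\sqsubseteq P$, and
- $w$ is a single flat role for each axiom $Pw\sqsubseteq P$ or $wP\sqsubseteq P$.

For example, the following RBox is tame:
$$\mathit{partOf}\ \mathit{partOf}\sqsubseteq\mathit{partOf},\quad\mathit{locatedIn}\ \mathit{partOf}\sqsubseteq\mathit{locatedIn},\quad\mathit{hasPart}\ \mathit{partOf}\sqsubseteq\mathit{overlaps}.$$
The RBox $\{PS\sqsubseteq P,\ SQ\sqsubseteq S\}$ is not.

**Theorem 3.** *Fix $d$, and consider KBs with a tame RBox of depth at most $d$. A positive existential filter for $q$ over all such KBs with parameters $\ell$ and $n$ can be computed in time polynomial in $|q|$, $\ell$, and $n$. CQ answering over these KBs is NP-complete.*

The case $d=0$ gives the NP bound of Stefanoni and Motik (2015). The proof shortens paths as in the intersection problem for partially ordered automata (Masopust and Krötzsch 2021; see also Arrighi et al. 2021).

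To show that tameness is the right condition, we consider fragments that permit any number of axioms modelled on a fixed template.

**Definition 7.** Let $\mathcal P$ be a regular RBox. An RBox $\mathcal R$ *has shape* $\mathcal P$ if there is a map $f$ from roles to roles such that

- $f$ turns each chain axiom of $\mathcal R$ into a chain axiom of $\mathcal P$ of the same form, and
- $f(S)\sqsubseteq^*f(R)$ holds in $\mathcal P$ for each $S\sqsubseteq R\in\mathcal R$ with $S$ not simple in $\mathcal R$.

The empty shape permits arbitrary role hierarchies. The shape $\{PP\sqsubseteq P\}$ additionally permits arbitrarily many transitive roles.

**Theorem 4.** *Fix a regular RBox $\mathcal P$. CQ answering over KBs whose RBox has shape $\mathcal P$, with all of the axiom types 1–7 allowed, is NP-complete if $\mathcal P$ is tame and PSPACE-complete otherwise.*

Thus, unless NP = PSPACE, the tame shapes are exactly those with positive existential filters computable in polynomial time. Like that of Krötzsch, Rudolph, and Hitzler (2007), our lower bound makes many atoms follow one path. It uses axioms of type 6, and we do not claim it for fragments without them.

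## 6 Conclusion

Nominals and regular role inclusions do not force the filter of a combined approach out of the query language. A polynomial first-order filter suffices, and it needs to know only the total length of the chain axioms. With self restrictions available, we also determined which shapes of role inclusions keep CQ answering in NP.

Some questions remain. We do not know whether the dependence on $n$ in Theorem 3 can be removed, even for transitive roles alone. The classification without self restrictions is also left open. Finally, our formulas are designed for worst-case guarantees, and their behaviour in database systems has yet to be studied.

## References

- Arrighi, E.; Fernau, H.; Hoffmann, S.; Holzer, M.; Jecker, I.; de Oliveira Oliveira, M.; and Wolf, P. 2021. On the complexity of intersection non-emptiness for star-free language classes. In *FSTTCS*.
- Baader, F.; Brandt, S.; and Lutz, C. 2005. Pushing the $\mathcal{EL}$ envelope. In *IJCAI*.
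- Carral, D.; Dragoste, I.; and Krötzsch, M. 2018. The combined approach to query answering in Horn-$\mathcal{ALCHOIQ}$. In *KR*.
- Feier, C.; Carral, D.; Stefanoni, G.; Cuenca Grau, B.; and Horrocks, I. 2015. The combined approach to query answering beyond the OWL 2 profiles. In *IJCAI*.
- Gottlob, G.; Manna, M.; and Pieris, A. 2023. Polynomial combined first-order rewritings for linear and guarded existential rules. *Artif. Intell.* 321:103936.
- Gottlob, G., and Schwentick, T. 2012. Rewriting ontological queries into small nonrecursive datalog programs. In *KR*.
- Horrocks, I., and Sattler, U. 2004. Decidability of $\mathcal{SHIQ}$ with complex role inclusion axioms. *Artif. Intell.* 160.
- Krötzsch, M.; Rudolph, S.; and Hitzler, P. 2007. Conjunctive queries for a tractable fragment of OWL 1.1. In *ISWC*.
- Krötzsch, M.; Rudolph, S.; and Hitzler, P. 2008. ELP: Tractable rules for OWL 2. In *ISWC*.
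- Lutz, C.; Toman, D.; and Wolter, F. 2009. Conjunctive query answering in the description logic $\mathcal{EL}$ using a relational database system. In *IJCAI*.
- Masopust, T., and Krötzsch, M. 2021. Partially ordered automata and piecewise testability. *Log. Methods Comput. Sci.* 17(2).
- Savitch, W. J. 1970. Relationships between nondeterministic and deterministic tape complexities. *J. Comput. Syst. Sci.* 4(2).
- Stefanoni, G., and Motik, B. 2015. Answering conjunctive queries over $\mathcal{EL}$ knowledge bases with transitive and reflexive roles. In *AAAI*. arXiv:1411.2516.
- Stefanoni, G.; Motik, B.; and Horrocks, I. 2013. Introducing nominals to the combined query answering approaches for $\mathcal{EL}$. In *AAAI*. arXiv:1303.7430.
- Stefanoni, G.; Motik, B.; Krötzsch, M.; and Rudolph, S. 2014. The complexity of answering conjunctive and navigational queries over OWL 2 EL knowledge bases. *J. Artif. Intell. Res.* 51:645–705.
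- Stockmeyer, L. J., and Meyer, A. R. 1973. Word problems requiring exponential time. In *STOC*.

## Appendix: Proofs

### Proof of Lemma 1

Nontrivial equalities originate in clauses of type 2. Each auxiliary element is therefore a single constant $o_{S,A}$. Induction on derivations then shows that, for such an element, $E_R(u,o_{S,A})\in J$ implies $E_S(u,o_{S,A})\in J$ and $S\sqsubseteq^*R$.

*Properties 2 and 3.* The map $\delta$ sends basic edges to facts of $J$, and $J$ satisfies the RBox, so $\delta$ is a homomorphism. Apart from reflexive equalities, a constant $o_{S,A}$ first enters a derivation through a clause of type 5 applied to an earlier constant $u$. Then $E(u,o_{S,A})\in J$. By induction, all constants in concept or role facts denote elements in the image of $\delta$.

The role facts of $J$ are generated by the RBox from $\mathcal A$, the $E_R$-facts, and the $\mathsf{Self}_R$-facts. Each generating fact lifts to a basic edge from every preimage of its source. This lifting property is preserved by axioms of types 8 and 9, which proves property 3.

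*If $J$ has no $\bot$-fact, then $U$ is a model.* Clearly $\top$ holds everywhere, $\bot$ holds nowhere, and $\mathcal A$ and the RBox are satisfied. Axioms of types 1, 3, and 4 hold because $\delta$ is a homomorphism that also reflects concepts. Type 2 holds because a named element is its own only preimage. Type 5 is witnessed by a tree edge or a back edge, and type 6 by a loop.

For type 7, note that basic edges are closed under axioms of type 8. Thus, for simple $R$, a fact $R(d,d)\in U$ is a loop or a back edge at a named element. In either case $\mathsf{Self}_R(\delta(d))\in J$.

*Universality.* Let $\mathcal I$ be a model of $\mathcal K$. Put $[a]=\{a^{\mathcal I}\}$ for each individual $a$, and let $[o_{R,A}]$ be the set of elements of $A^{\mathcal I}$ that have an $R$-predecessor. We claim the following for all facts derived by the core.

- Each constant $u$ in a fact other than $u\approx u$ has $[u]\ne\emptyset$.
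- $u\approx v$ implies $[u]=[v]$, and $\mathsf{Ind}(u)$ implies that $[u]$ is a singleton.
- $B(u)$ implies $[u]\subseteq B^{\mathcal I}$.
- $\mathsf{Self}_R(u)$ implies that each element of $[u]$ is $R$-related to itself.
- $R(u,v)$ or $E_R(u,v)$ implies that each element of $[u]$ has an $R$-successor in $[v]$, and that $[v]\subseteq A^{\mathcal I}$ for each range $A$ imposed on $R$.

We use induction on derivations. The initial facts satisfy the claim, and the equality clauses preserve it. For type 2, a nonempty subset of $\{a^{\mathcal I}\}$ equals $[a]$. Type 4 uses the statement about ranges. For type 5, the successor provided by $\mathcal I$ lies in $[o_{R,A}]$, and every member of this set satisfies the ranges imposed on $R$. For type 9, we compose successors and use the restriction that ranges imposed on $R$ are imposed on $S_p$. The clause $\mathsf{Ind}(x)\wedge R(x,x)\to\mathsf{Self}_R(x)$ uses the singleton property. The remaining clauses preserve the claim directly, since $\mathcal I\models\mathcal K$.

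In particular, $J$ has no $\bot$-fact. We define $g:U\to\mathcal I$ with $g(d)\in[\delta(d)]$. For named $d$ there is only one choice. For $d\,o_{S,A}$, choose an $S$-successor of $g(d)$ in $[o_{S,A}]$. By the claim and the first paragraph, $g$ preserves concepts and basic edges. Since $\mathcal I$ satisfies the RBox, $g$ is a homomorphism. ∎

### Proof of Lemma 2

Property 1 follows by induction along $\prec$. A walk labelled in $L(M_P)$ yields a $P$-fact. The axioms $wP\sqsubseteq P$ and $Pw\sqsubseteq P$ absorb the factors from $F_P$ and $G_P$, and $PP\sqsubseteq P$ accounts for the outer iteration.

For property 2, the stated condition implies $R(d,e)\in U$ by property 1. For a chain role $R$, its two formulations agree because $R\in L(X_R)$ and $L(X_P)\subseteq L(X_R)$ whenever $P\sqsubseteq^*R$. The facts satisfying the condition include the basic edges and are closed under axioms of type 8. They are also closed under chain axioms, since for each of the four forms the construction gives $L(X_{S_1})\cdots L(X_{S_p})\subseteq L(X_P)$. They therefore include all role facts of $U$. ∎

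### Proof of Lemma 3

For a stack $\gamma$ over $\mathcal X$, let $L(\gamma)$ be the product of the languages of its symbols. A move from $\gamma$ to $\gamma'$ reading $w$ satisfies $wL(\gamma')\subseteq L(\gamma)$. This gives property 1.

Let $\mathrm{ht}(X)\le12\ell$ be the height of $X$, where letters and empty unions have height one. Induction on $X$ gives, for each word of $L(X)$, an elementary run whose stacks have length at most $\mathrm{ht}(X)$. This gives property 2.

For property 3, first consider an elementary run from $X\gamma$ that does not reach $\gamma$, except possibly at its end. We show by induction that it can be contracted to at most $2\,\mathrm{ht}(X)$ moves. This is trivial for an empty run. If the run ends in $\gamma$, one pop suffices by property 1. Otherwise there are three cases.

- $X$ is a union. Keep the first move and apply the induction hypothesis to the chosen member.
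- $X=Y\cdot Z$. Keep the first move. If $Z\gamma$ is never reached, apply the hypothesis to $Y$. Otherwise, replace the part up to its first occurrence by one pop of $Y$, and apply the hypothesis to $Z$.
- $X=Y^+$. Up to the last occurrence of $X\gamma$, the run consists of rounds that move to $YX\gamma$ and then remove $Y$. Each round reads a word of $L(Y)$, so at most one keep replaces them all. The remainder is empty, or is a silent move followed by a run to which the hypothesis for $Y$ applies.

An arbitrary elementary run removes at most $h$ symbols of its first stack, one after another, and then works on the next symbol without removing it. It thus contracts to at most $h+24\ell\le3h$ moves. All stacks of the contracted run occur in the original one, so the length bound on stacks is respected. ∎

### Proof of Proposition 1

The core has linear size. There are $O(\ell^2)$ silent moves between symbols, so the second stage has size $O(|\mathcal K|+\ell^2)$. For a tabulated $k$, there are at most $h^{kh}$ tuples of stacks, each contributing clauses of total size $O(kh)$. Together with the $\mathsf{Cons}$-facts, this is $O(h^{2kh})$. The sum of $h^{2kh}$ over all tabulated $k$ is at most $2n$.

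Only the at most $n$ elements denoted by constants $o_{R,A}$ are targets of $E$-facts, which gives the bound on $\mathsf{Jump}$. All clauses can be listed in polynomial time. After splitting the clauses of type 9 into binary joins, each clause has boundedly many variables, so $J$ is computable in polynomial time. ∎

### Proof of Lemma 4

Take a shortest sequence of steps between the two states. It repeats no state, and it visits at most $n+1$ elements of $J$.

If $k$ is not tabulated, then $n+1\le h^{2kh}$. The sequence therefore has fewer than $(n+1)h^{kh}\le h^{3kh}$ steps.

If $k$ is tabulated, the initial block of local steps has length less than $h^{kh}$. If a descent follows, everything after it can be replaced by one jump. The total is at most $h^{kh}+1\le h^{3kh}$. ∎

### Proof of Lemma 5

*Completeness.* By Lemma 1, take a match $\theta$ of $q$ in $U$ extending $\pi$, and let $\tau=\delta\circ\theta$. We first extract a *layout* from $\theta$ and then turn the layout into a certificate.

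The nodes are the distinct elements $\theta(t)$ and their named roots, numbered in order of length. There are at most $2m$ of them, and we add isolated named roots if there are fewer. The parent of a node is its longest proper prefix that is a node. Let $z_j$ be the $\delta$-image of node $j$, and let $\nu(t)$ be the node $\theta(t)$. For a node $j$ with parent $i$, the tree path from $i$ to $j$ projects to an $E$-path $\omega_j$ in $J$ from $z_i$ to $z_j$.

Consider an atom $\alpha=R(s,t)$. If $\theta(t)$ is named, (a) holds. Otherwise we apply Lemma 2. If $R(\theta(s),\theta(t))$ is a loop, (b) holds. If it is a tree edge, we use (c1) with the route $\nu(s),\nu(t)$, and $\omega_{\nu(t)}$ has one edge.

In the remaining case, a basic walk from $\theta(s)$ to $\theta(t)$ has a label $w_\alpha\in L(X_P)$ with $P\sqsubseteq^*R$. Suppose first that it consists of loops. The one-point structure whose roles are the $S$ with $\mathsf{Self}_S(\tau(t))\in J$ satisfies the RBox, so Lemma 2 gives (b). Otherwise we split $w_\alpha=w'w''$ as follows.

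- If the walk visits a named element, split it at the last such visit. Afterwards it uses only tree edges and loops, so this element is the root of $\theta(t)$. Let $i$ be its node.
- If it does not, let $w'=\varepsilon$ and $i=\nu(s)$.

The route of $\alpha$ leads from $i$ to $\nu(t)$ and has at least two nodes. The word $w'$ labels a walk in $J$ from $\tau(s)$ to $z_i$. The word $w''$ is *read along* the paths $\omega_j$ of the nodes crossed by $\alpha$. That is, it has one letter $S$ with $E_S(u,v)$ for each successive edge $(u,v)$, interspersed with letters $S$ for which $\mathsf{Self}_S$ holds at the current element. Atoms satisfying (a) or (b) receive the empty route. The forest, labels, paths, routes, and words form the layout, and we do not use $\theta$ again.

For each word $w_\alpha$, fix an elementary run from $X_P$ to $\varepsilon$. Let $\gamma_{\alpha,i}$ be the stack immediately after $w'$ has been read, or $X_P$ if $w'$ is empty. For an inner node $j$ of the route, let $\gamma_{\alpha,j}$ be the stack immediately after the last edge of $\omega_j$ has been read. Put $\gamma_{\alpha,\nu(t)}=\varepsilon$, and choose all unused stacks arbitrarily.

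If $z_i$ is named, Lemma 3 contracts the run on $w'$ to at most $3h$ moves. Each reading move reads the label of a subwalk in $J$, so these moves are hops and (c3) holds. Otherwise (c2) holds.

For (C1), follow $\omega_j$. At each element, perform the silent moves and loop moves of the atoms crossing $j$ as local steps, one atom after another. Then take the next edge, if there is one, as a joint descent.

*Soundness.* Take a certificate for a match $\tau$ extending $\pi$, and fix the sequences of steps required by (C1). For $d\in U$ and $E(\delta(d),v)\in J$, let $d\ast v$ be $v$ if $v$ is named, and $dv$ otherwise. If $E_S(\delta(d),v)\in J$, then $S(d,d\ast v)$ is a basic edge.

We assign to each node $j$ an element $d_j\in U$ with $\delta(d_j)=z_j$. For a root we use Lemma 1(2). For a node $j$ with parent $i$, we start at $d_i$ and apply $\ast$ along the descents of the sequence fixed for $j$. Put $\theta(t)=d_{\nu(t)}$. Then $\theta$ respects individuals, extends $\pi$, and satisfies all concept atoms.

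Let $\alpha=R(s,t)$. Case (a) gives a back edge, and case (b) gives a loop. In case (c1), the stack $\diamond$ permits no local move and is emptied by one descent, after which no descent is possible. Hence $\theta(t)=\theta(s)\ast\tau(t)$, and $R(\theta(s),\theta(t))$ is a basic edge.

In cases (c2) and (c3), the start symbol is $X_P$ for some $P\sqsubseteq^*R$. In case (c3), the reading hops are witnessed by walks in $J$. By Lemma 1(3), their concatenation lifts to a walk in $U$ from $\theta(s)$, which ends in $d_i$ because $z_i$ is named. Along the route, each reading move of the stack of $\alpha$ is witnessed by loops at the current element or by the basic edge of a descent. We obtain a walk from $\theta(s)$ to $\theta(t)$ whose label is read by a run from $X_P$ to $\varepsilon$. Lemmas 3(1) and 2(1) give $R(\theta(s),\theta(t))\in U$.

Thus $\theta$ is a match in $U$, and $\mathcal K\models\pi(q)$. ∎

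### Proof of Theorem 1

By Lemma 5, it suffices to express that $\tau$ has a certificate.

A stack is represented by $h$ variables. Each of them either satisfies $\mathsf{Sym}$, or equals $\square$ together with all later ones. A move is described by a disjunction of conjunctions of $\mathsf{Silent}$, $\mathsf{Iter}$, and $\mathsf{Sym}$ atoms and of equalities that copy or shift the other positions. Adding the $\mathsf{Loop}$, $\mathsf{Down}$, $E$, or $\mathsf{Walk}$ atoms from the definitions describes steps and hops.

The condition $z=\ulcorner x_1\cdots x_{kh}\urcorner$ is expressed by
$$\exists u_1,\dots,u_{kh+1}.\ u_1=z\wedge u_{kh+1}=\square\wedge\bigwedge_{i\le kh}\mathsf{Cons}(x_i,u_{i+1},u_i).$$
Two copies of this formula and a $\mathsf{Jump}$ atom describe a jump. If $k$ is not tabulated, this description is simply false, so the filter need not know which case applies. Hence $\mathsf{Step}_k$ is positive existential and has size polynomial in $k$ and $h$.

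Each squaring level adds $O(kh)$ symbols, so $\mathsf{Reach}_k$ has polynomial size. It defines reachability by Lemma 4, since jumps only connect reachable states.

We describe the forest, $\nu$, and the routes by $O(m^2+km)$ Boolean variables, using $\diamond$ and $\#$ as truth values. Propositional formulas of polynomial size express that each node has at most one parent, that parents are smaller, and that each term has one node. They also express that each nonempty route is a downward path: exactly one of its nodes has no parent on the route, and none has two children on it. Statements such as "$\alpha$ crosses $j$" are expressed in the same way. In negation normal form, every literal becomes an equality with $\diamond$ or $\#$.

Let $\varphi_{q,\ell}$ existentially quantify these variables, the elements $z_j$, and the stacks, and assert the conditions of Definition 5. Condition (C1) uses one positive occurrence of $\mathsf{Reach}_k$ for each pair $i<j$. Each instance of (c3) uses a chain of $3h$ optional hops. Everything outside $\mathsf{Reach}_k$ is positive existential. The construction takes polynomial time and refers only to $q$ and $h=12\ell+3$. ∎

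### Proof of Theorem 2

A state $(v;\gamma'_1,\dots,\gamma'_k)$ is reachable from $(u;\gamma_1,\dots,\gamma_k)$ iff there is one $E$-path from $u$ to $v$ along which each $\gamma_i$, taken separately, can be changed to $\gamma'_i$. Indeed, local steps on different stacks do not interact. Reachability therefore depends only on $u$, $v$, and the set of pairs $(\gamma_i,\gamma'_i)$, and it is preserved when this set shrinks.

There are at most $\kappa=h^{2h}$ pairs of stacks. We replace $\mathsf{Reach}_k$ by a formula that guesses $\kappa$ pairs, repetitions allowed, asserts that each of the $k$ given pairs is among them, and asserts reachability between the resulting $\kappa$-states. By Lemma 4, the last assertion is an existentially quantified chain of $h^{3\kappa h}$ copies of $\mathsf{Step}_\kappa$. Its size depends only on $\ell$, which proves the theorem.

If $\ell=0$, the certificate in the completeness proof uses only (a), (b), and (c1). After making every uncrossed node a root, each instance of (C1) is a single descent. ∎

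### Proof of Theorem 3

A *pattern* is a product of factors, each of which is a letter or $\Sigma^*$ for a set $\Sigma$ of letters. We claim that each $L(X_P)$ is a union of patterns with at most $W=(3\ell)^{d+1}$ factors.

For a flat chain role $S$, let $\Sigma_S$ be the set of chain roles $S'\sqsubseteq^*S$. Induction along $\prec$ gives $\Sigma_S\subseteq L(X_S)\subseteq\Sigma_S^+$. By tameness, an axiom $PP\sqsubseteq P$ therefore implies $L(X_P)=\Sigma_P^+$, a union of patterns with two factors. For every other $P$, tameness gives $L(X_P)=\Sigma_1^*L(M_P)\Sigma_2^*$ for suitable sets $\Sigma_1$ and $\Sigma_2$.

Unfolding $M_P$ passes down the hierarchy through at most $\ell$ chain roles, each contributing two factors. It ends at a letter, at a transitive role, or at a product of at most $\ell$ expressions for roles of smaller rank. The numbers $W_i$ of factors needed for ranks up to $i$ can thus be bounded by $W_0=2\ell+1\le3\ell$ and $W_i=2\ell+\ell W_{i-1}\le3\ell W_{i-1}$. This proves the claim.

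Now take the layout from the completeness proof of Lemma 5. For each word $w_\alpha\in L(X_P)$, fix a pattern from this union that contains it, and an assignment of its letters to the factors. Mark each edge of a path $\omega_j$ with its target and, for each atom crossing $j$, the index of the factor in which that atom reads the edge. Paths crossed by an atom of kind (c1) have one edge and can be ignored.

Indices never decrease along $\omega_j$, so at most $n(kW+1)$ different marks occur. If two edges have the same mark, delete everything after the first edge up to and including the second, together with the letters read there. The result is an $E$-path with the same ends. For each crossing atom, both edges were read in the same factor, which must be starred. Its shortened word therefore remains in its pattern. Repeating this gives a layout in which each $\omega_j$ has at most $n(kW+1)$ edges.

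Build a certificate from this layout as before. By Lemma 3(3), the moves of one stack at one element of $\omega_j$ contract to at most $3h$ moves. These are local steps, because all letters read are loops at that element. Each instance of (C1) thus needs at most
$$\big(n(kW+1)+1\big)(3hk+1)$$
steps. Replacing $\mathsf{Reach}_k$ by a chain of that many copies of $\mathsf{Step}_k$ gives a sound and complete positive existential filter of polynomial size.

Membership in NP follows from Proposition 1 and Lemma 1. Hardness holds already for evaluating CQs over a set of facts. ∎

### Proof of Theorem 4

*Tame shapes.* Let $\mathcal R$ have shape $\mathcal P$ via $f$, and let $\rho$ be a rank function for $\mathcal P$. Give the simple roles of $\mathcal R$ rank $0$, and every other role $R$ rank $1+\rho(f(R))$. This shows that $\mathcal R$ is regular, with depth at most one more than that of $\mathcal P$.

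If $H$ is the right-hand side of a chain axiom and $H\sqsubseteq^*S$ in $\mathcal R$, then no role on the way from $H$ to $S$ is simple. Hence $f(H)\sqsubseteq^*f(S)$ in $\mathcal P$. Since forms are preserved, $S$ is flat whenever $f(S)$ is. If $\mathcal P$ is tame, then so is $\mathcal R$, and Theorem 3 gives membership in NP. Hardness again holds for the empty RBox.

*Other shapes.* Membership in PSPACE follows from Theorem 1. For hardness, we first construct a fixed *gadget* RBox of shape $\mathcal P$ with distinguished roles $R$, $Q_0$, and $Q_1$. All its roles are fresh.

Suppose that $\mathcal P$ contains $Pw\sqsubseteq P$ or $wP\sqsubseteq P$ with $p=|w|\ge2$. The gadget is then $RQ_0\cdots Q_{p-1}\sqsubseteq R$ or $Q_0\cdots Q_{p-1}R\sqsubseteq R$, respectively. We call it *alternating*.

Otherwise, since $\mathcal P$ is not tame, it contains an axiom $PS\sqsubseteq P$ or $SP\sqsubseteq P$, possibly with $S=P$, where $S$ is not flat. Copy this axiom, renaming $P$ to $R$ and $S$ to $S'$, so that $S'=R$ if $S=P$. Some chain axiom of $\mathcal P$ other than a transitivity axiom has a right-hand side $H\sqsubseteq^*S$. There are two cases.

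- It is $w\sqsubseteq H$ with $p=|w|\geq2$. Add $Q_0\cdots Q_{p-1}\sqsubseteq H'$ and $H'\sqsubseteq S'$. This gadget is also *alternating*.
- It is $HQ\sqsubseteq H$ or $QH\sqsubseteq H$. For $b\in\{0,1\}$, add $H_bQ_b\sqsubseteq H_b$ or $Q_bH_b\sqsubseteq H_b$, respectively, and add $H_b\sqsubseteq S'$. This gadget is *constant*.

Call $Q_2,\dots,Q_{p-1}$ the *padding* roles; a constant gadget has none. Call a word over $\{Q_0,Q_1\}$ *good* if its letters alternate, for an alternating gadget, or are all equal, for a constant gadget. Let $L_0$ be $L(X_R)$ with all padding letters erased. It has two properties.

**(G1)** Every contiguous subword over $\{Q_0,Q_1\}$ of a word in $L_0$ is good.

**(G2)** For all nonempty good words $v_1,\dots,v_t$ with $t\geq1$, there are words $u_0,\dots,u_t$ such that $u_0v_1u_1\cdots v_tu_t\in L_0$.

For an alternating gadget, $Q_0$ and $Q_1$ occur only in blocks $Q_0Q_1$. For a constant gadget, they occur only in blocks from $H_bQ_b^*$, or only in blocks from $Q_b^*H_b$. This gives (G1). For (G2), complete each $v_i$ to a sequence of blocks, concatenate the results, and add $R$ at the beginning or the end as the recursive axiom requires.

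Put $\mathrm{out}(b)=Q_b$. Put $\mathrm{in}(b)=Q_{1-b}$ for an alternating gadget, and $\mathrm{in}(b)=Q_b$ for a constant one. Then:

**(G3)** For each even length of at least two, a good word of that length from $\mathrm{out}(b')$ to $\mathrm{in}(b)$ exists iff $b=b'$.

We reduce from reachability for programs with Boolean registers $1,\dots,k$. Such a program has finitely many locations and instructions $\iota=(C,i,b,b',C')$. This instruction leads from location $C$ to $C'$, requires register $i$ to hold $b$, and sets it to $b'$. The question is whether the final location can be reached from the initial one, with all registers zero at both ends. This is PSPACE-hard: the registers hold the binary tape of a polynomial-space machine, and the location holds its state and head position. The machine first writes its input, and it erases the tape before accepting.

The KB contains one disjoint copy of the gadget for each register, with $R_i$ the $i$-th copy of $R$. All padding roles are made reflexive by axioms of type 6. There are concepts $\mathit{Init}$ and $\mathit{Goal}$, a concept for each location, and a concept $C_\iota$ for each instruction. We use two abbreviations, each time with a fresh simple role $T$.

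- An *edge* from $A$ to $B$ with a set of labels consists of $A\sqsubseteq\exists T.B$ and $T\sqsubseteq Q$ for each label $Q$.
- Making $A$ a *hub for $i$* means adding $A\sqsubseteq\exists T.\mathsf{Self}$ and $T\sqsubseteq Q$ for each role $Q$ of copy $i$.

Make $\mathit{Init}$ and $\mathit{Goal}$ hubs for all registers. Add an edge from $\mathit{Init}$ to the initial location labelled $\mathrm{out}(0)$ in every copy, and an edge from the final location to $\mathit{Goal}$ labelled $\mathrm{in}(0)$ in every copy.

For each $\iota=(C,i,b,b',C')$, make $C_\iota$ a hub for $i$, and add edges from $C$ to $C_\iota$ and from $C_\iota$ to $C'$. In copy $i$, these are labelled $\mathrm{in}(b)$ and $\mathrm{out}(b')$, respectively. In every other copy, both carry the labels $Q_0$ and $Q_1$.

Finally, let $\mathcal A=\{\mathit{Init}(a)\}$ and
$$q=\exists y.\ \mathit{Goal}(y)\wedge\bigwedge_{i=1}^kR_i(a,y).$$
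This KB is satisfiable and is constructed in polynomial time. Its RBox has shape $\mathcal P$, because every inclusion outside the gadget copies has a simple left-hand side.

The structure $U$ is a tree rooted at $a$, and its only back edges are loops at $a$. Branches ending in $\mathit{Goal}$ correspond to instruction sequences from the initial to the final location, disregarding register values. Fix such a branch and a register $i$. The hubs for $i$ carry loops for all roles of copy $i$, whereas the other elements carry loops only for its padding roles.

Hubs occur at even depth, so consecutive hubs for $i$ are an even number of edges apart. In copy $i$, the first of these edges is labelled $\mathrm{out}(b')$, where $b'$ is the value last written, initially $0$. The last is labelled $\mathrm{in}(b)$, where $b$ is the value next tested, finally $0$. All edges in between carry both $Q_0$ and $Q_1$.

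By Lemma 2, (G1), and (G3), if $R_i$ connects the ends of the branch, then $b=b'$ for every such pair of hubs. Conversely, if these equalities hold, then (G3) and (G2) give a basic walk labelled in $L(X_{R_i})$. It reads the words $u_j$ at the hubs and the padding letters wherever they are needed.

Hence $q$ is entailed iff some instruction sequence passes all its register tests and ends at the final location with all registers zero. ∎
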